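# How Far Can Distance-Based Similarity Go? Sample Size Limits for the Generalized Similarity U with Many Student-*t* Phenotypes

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The generalized similarity U (GSU) of Wei and Lu is intended both for heavy-tailed and for high-dimensional phenotypes. We ask how much power it keeps when the two features occur together, and how much another transformation of the distance can recover.

**Results:** We consider $L$ phenotypes with independent Student $t_\nu$ errors and additive genetic effects $\beta_l$ of equal size. For local alternatives ($n\to\infty$ at each $L$), we find the order in $L$ of the signal $n\|\beta\|^2$ that GSU needs. For the Laplacian similarity with its default weight and $\nu\ge1$, the order is $L^{\max(1/2,\,2-\nu)}$. For Cauchy errors, no choice of weights brings it below $L$. No square-integrable function of the unweighted $\ell_1$ distance brings it below $L^{3/4}$, and a mixture of Laplacian similarities attains $L^{3/4}$. A similarity that bounds the contribution of each coordinate attains $L^{1/2}$. We also find, for every $\nu$, the best order among positive definite functions of the unweighted $\ell_1$ or Euclidean distance. For Cauchy errors, the loss of the default similarity persists when $n$ and $L$ grow together at any relative rate.

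## 1. Introduction

Sequencing studies now relate a set of genetic variants to many measurements at once, and these measurements often contain outliers. Wei and Lu (2018) proposed GSU for such data. The statistic sums products of centered genotype and phenotype similarities, and is a form of the Hilbert–Schmidt independence criterion (Gretton et al., 2008). For $L$ phenotypes they recommended the Laplacian similarity $\exp(-L^{-1}\sum_l|y_l-y_l'|)$, which is strongly positive definite and bounded. They reported good results for Cauchy phenotypes, and also for $L=100$. They noted that other weights or other decreasing functions of the distance could be used, and did not claim optimality.

Under moment assumptions, such choices are known to matter little in high dimension. Ramdas et al. (2015) showed that Gaussian-kernel and energy tests match the linear test against mean shifts. Zhu et al. (2020) reduced kernel dependence measures to sums of coordinatewise covariances. Han and Shen (2021) proved, for Gaussian data, that a large class of kernels and bandwidths share the same power.

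Less is known for heavy tails. Chang et al. (2025) found numerically that several such tests lose power, and improve after a coordinatewise transformation. Chen, Pan and Wang (2026) found a tail-index phase transition for Schott's correlation statistic. We know of no earlier sharp sample size order for distance-based kernels in this regime, and no lower bound there that covers all transformations of a distance.

In this paper we give both. Section 2 reduces the required sample size to one index of the similarity. Section 3 evaluates the index for the Laplacian and Gaussian similarities, minimizes it over all functions of the distance, and then lets $n$ and $L$ grow together. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. Generalized Similarity U with Many Phenotypes

### 2.1 General Setting

Let the genotype $G$ take finitely many values. Let $z(G)$ be a genetic score with mean 0 and variance 1, such as a standardized allele count. We observe $n$ independent copies of $(G,Y)$, where

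$$Y=z(G)\beta+\varepsilon\in\mathbb R^L,\qquad |\beta_1|=\dots=|\beta_L|=\beta_0 .$$

The coordinates of $\varepsilon$ are independent of each other and of $G$. They have the Student density $\rho$ with $\nu>0$ degrees of freedom, so $\nu=1$ is the Cauchy case. Write $s=-\rho'/\rho$ and $I=Es(\varepsilon_1)^2$. The total signal is

$$\tau=n\|\beta\|^2=nL\beta_0^2 .$$

A prime on a random element denotes an independent copy. A phenotype similarity is a nonrandom symmetric function $h$ with $Eh(\varepsilon,\varepsilon')^2<\infty$. Its centered form is

$$\tilde h(y,y')=h(y,y')-Eh(y,\varepsilon')-Eh(\varepsilon,y')+Eh(\varepsilon,\varepsilon').$$

We write $\|\tilde h\|^2=E\tilde h(\varepsilon,\varepsilon')^2$ and assume that this is positive. We also assume that $h$ is unchanged when one coordinate changes sign in both arguments.

The genotype similarity $f$ is fixed and positive definite. Its centered form $\tilde f$ has nonzero eigenvalues $\eta_t$ and eigenfunctions $\varphi_t$. We assume

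$$\theta=E\{\tilde f(G,G')z(G)z(G')\}>0,$$

which holds whenever $f$ is strongly positive definite.

We treat the $\ell_1$ and Euclidean distances together by putting

$$D(y,y')=\sum_{l=1}^L|y_l-y_l'|^q,\qquad q\in\{1,2\},\qquad \gamma=\nu/q .$$

The relations $\lesssim$ and $\asymp$ hold for all sufficiently large $L$. Their constants may depend on $\nu$ and on the genotype model, but not on $n$, $L$ or $h$.

### 2.2 Weighted U Statistic

We estimate the centering in the usual unbiased way (Song et al., 2012; Székely and Rizzo, 2014). With $K_{ij}=f(G_i,G_j)$ and $i\ne j$, let

$$\hat K_{ij}=K_{ij}-\frac{\sum_{k\ne i}K_{ik}+\sum_{k\ne j}K_{kj}}{n-2}+\frac{\sum_{k\ne k'}K_{kk'}}{(n-1)(n-2)},$$

$$U=\frac1{n(n-3)}\sum_{i\ne j}\hat K_{ij}\,h(Y_i,Y_j).$$

The weights $\hat K_{ij}$ have zero row sums, so $h$ can be replaced by $\tilde h$. They are bounded, and $\max_{i\ne j}|\hat K_{ij}-\tilde f(G_i,G_j)|\to0$ in probability. When $\beta=0$, the terms $\tilde h(Y_i,Y_j)$ for different pairs are orthogonal. Hence, when $\beta=0$ and uniformly in $h$ and $L$,

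$$E(nU)^2\lesssim\|\tilde h\|^2,\qquad E(nU-nU^\circ)^2=o(\|\tilde h\|^2).\tag{1}$$

Here $U^\circ=\{n(n-1)\}^{-1}\sum_{i\ne j}\tilde f(G_i,G_j)\tilde h(Y_i,Y_j)$ is the statistic as Wei and Lu define it.

### 2.3 Power and Sample Size

Fix $L$, $h$ and $\tau$, and let $n\to\infty$. The test rejects when $nU$ exceeds the upper $\alpha$ quantile of its null limit. We call the limiting rejection probability the *local power*.

**Definition 1.** *The sample size index of $h$ is*

$$N(h)=\frac{\|\tilde h\|}{|\mu(h)|}\in(0,\infty],\qquad \mu(h)=\frac1L\sum_{l=1}^LE\{h(\varepsilon,\varepsilon')s(\varepsilon_l)s(\varepsilon_l')\}.$$

For a positive definite similarity, the required sample size has order $N(h)/\|\beta\|^2$. Theorem 2 makes this precise and is proved in Appendix A.

**Theorem 2.** *For $\alpha,\delta\in(0,1)$ there are $c,C>0$, not depending on $L$ or $h$, with the following properties.*

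*(a) If $h$ is positive definite, the local power is at most $\alpha+\delta$ for $\tau\le cN(h)$, and at least $1-\delta$ for $\tau\ge CN(h)$.*

*(b) For any $h$, the local power is at most $\alpha+\delta$ for $\tau\le c\min\{N(h),L\}$.*

The $L$ products $s(\varepsilon_l)s(\varepsilon_l')$ are orthogonal and centered in each argument. The Cauchy–Schwarz inequality therefore gives the benchmark

$$N(h)\ge\sqrt L/I\qquad\text{for every }h.\tag{2}$$

### 2.4 A Motivating Calculation

Consider a product similarity $h(y,y')=\prod_lk(y_l-y_l')$. For one coordinate, define

$$m=Ek(\varepsilon_1-\varepsilon_1'),\qquad \bar k(y)=Ek(y-\varepsilon_1')/m,$$

$$V=\operatorname{Var}\bar k(\varepsilon_1),\qquad Q=\|\tilde k\|^2/m^2,\qquad \sigma=E\{k(\varepsilon_1-\varepsilon_1')s(\varepsilon_1)s(\varepsilon_1')\}.$$

Then $Ek^2=m^2(1+2V+Q)$, and independence of the coordinates gives

$$\mu(h)=\sigma m^{L-1},\qquad \|\tilde h\|^2=m^{2L}\{(1+2V+Q)^L-2(1+V)^L+1\}.\tag{3}$$

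The expression in braces is a polynomial with nonnegative coefficients. It contains the terms $LQ$ and $L(L-1)V^2$. The first comes from comparing the same phenotype in two subjects. The second comes from two subjects who are outlying in *different* phenotypes. Such coincidences add only noise here, and there are $L(L-1)$ ways for them to occur.

## 3. Limits of Distance-Based Similarity

### 3.1 Laplacian and Gaussian Similarity

Let $h_\omega=e^{-\omega D}$. This is the Laplacian similarity for $q=1$ and the Gaussian similarity for $q=2$. Theorem 3 identifies when the coincidences dominate, and is proved in Appendix B.

**Theorem 3.** *Assume the model of Section 2.1.*

*(a) Fix $C_0>0$. Uniformly for $e^{-\sqrt L}\le\omega\le C_0L^{-\max(1,1/\gamma)}$,*

$$N(h_\omega)\asymp\sqrt L+L\omega^{\gamma-1}.$$

*In particular, $N(h_{1/L})\asymp L^{\max(1/2,\,2-\gamma)}$ for $\gamma\ge1$.*

*(b) If $\gamma<1$, then $\log N(h_{1/L})\asymp L^{1-\gamma}$.*

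*(c) If $\gamma\le1$, then $N(h)\gtrsim L$ for every similarity $h=\exp(-\sum_l\omega_l|y_l-y_l'|^q)$ with nonnegative weights, not all zero.*

With weight $1/L$, the Laplacian similarity thus attains the benchmark order exactly when $\nu\ge3/2$. The Gaussian similarity does so exactly when $\nu\ge3$.

Boundedness can even cost power. For $2<\nu<3$, the cross-product similarity has index $\sqrt L\,E\varepsilon_1^2$, which is of smaller order than that of this Gaussian similarity.

### 3.2 Arbitrary Transformations of the Distance

We now allow any similarity $\psi(D)$. The function $\psi$ may depend on $L$ and $\nu$. It need not be monotone, continuous or positive definite. Theorem 4 is our main result. Its lower bounds are proved in Appendix C and its upper bounds in Appendix D.

**Theorem 4.** *In the model of Section 2.1, the infimum over all measurable $\psi$ with $E\psi(D(\varepsilon,\varepsilon'))^2<\infty$ satisfies*

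$$\inf_\psi N(\psi(D))\asymp
\begin{cases}
L^{q/\nu}, & \nu<q,\\
L^{3/4}, & \nu=q=1,\\
L^{5/6}, & \nu=q=2,\\
L^{1/2}, & \nu>q.
\end{cases}$$

*Each order is attained by a bounded, decreasing $\psi$ for which $\psi(D)$ is strongly positive definite. For $\nu\ne q$, one may take $h_\omega$ with a suitable weight. For $\nu=q$, one may take*

$$\psi(u)=\sum_{i=1}^{\Lambda}\omega_i^{-1}e^{-\omega_iu},\qquad \omega_i=2^{-i}L^{-2},\qquad \Lambda=\lceil L^{1/(q+1)}\rceil .\tag{4}$$

The Cauchy distribution is exactly the critical case for the $\ell_1$ distance. By Theorem 2(b), no square-integrable function of that distance has local power appreciably above $\alpha$ until $\tau$ has order $L^{3/4}$.

### 3.3 A Similarity That Attains the Benchmark

The loss disappears if each coordinate is bounded before the coordinates are combined. Let

$$h^*(y,y')=\prod_{l=1}^L\Big\{1-\frac{1-e^{-|y_l-y_l'|}}{L}\Big\}.$$

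This is a kernel of ANOVA type (Vapnik, 1998). Bounded coordinatewise distances were used for high-dimensional testing by Sarkar and Ghosh (2018). We use $h^*$ to show that the limits in Theorem 4 come from the distance and not from the form of GSU. The proof is in Appendix B.

**Theorem 5.** *The similarity $h^*$ is bounded and strongly positive definite. In the model of Section 2.1, $N(h^*)\asymp\sqrt L$ for every $\nu>0$.*

Table 1 collects the results for Cauchy errors. With the Laplacian similarity, $L$ equally affected phenotypes require the same order of sample size as a single phenotype.

**Table 1.** Orders for Cauchy errors under local alternatives.

| Phenotype similarity | $N(h)$ | Required $n\beta_0^2$ |
|---|---|---|
| Best positive definite function of the unweighted Euclidean distance | $L^2$ | $L$ |
| Laplacian, with default or best weights | $L$ | $1$ |
| Best function of the unweighted $\ell_1$ distance | $L^{3/4}$ | $L^{-1/4}$ |
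| $h^*$, optimal by (2) | $L^{1/2}$ | $L^{-1/2}$ |

### 3.4 Sample Size and Dimension Growing Together

The loss in Theorem 3 does not require $n$ to be large compared with $L$. For $1\le\gamma<3/2$, the centered default similarity is asymptotically of rank one. The noise in GSU is then that of a test on the single trait

$$\Phi(y)=Eh(y,\varepsilon')/Eh(\varepsilon,\varepsilon'),$$

which records how typical a subject is. This yields the limiting power in Theorem 6, proved in Appendix E.

**Theorem 6.** *In the model of Section 2.1, let $n,L\to\infty$. Calibrate $U$ at level $\alpha$ by its exact distribution at $\beta=0$, or by permutation.*

*(a) Let $h=h_{1/L}$, $1\le\gamma<3/2$ and $n/L^{\gamma-1}\to\infty$. If $\tau/N(h)\to\tau_0\in[0,\infty)$, then*

$$\frac{nU}{\|\tilde h\|}\xrightarrow{D}\sum_t\eta_t(\chi_t^2-1)+\theta\tau_0,$$

*where the $\chi_t^2$ are independent with one degree of freedom. The critical value of $nU/\|\tilde h\|$ converges in probability to the upper $\alpha$ quantile of $\sum_t\eta_t(\chi^2_t-1)$. In particular, the power tends to $\alpha$ if $\tau=o(L^{2-\gamma})$.*

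*(b) Let $h=h^*$ and $\nu>0$. If $\beta_0\to0$ and $\tau/\sqrt L\to\infty$, the power tends to 1.*

For the Laplacian similarity with Cauchy errors, part (a) places no restriction on the relative growth of $n$ and $L$. Throughout $\sqrt L\ll\tau\ll L$, the default test has no asymptotic power beyond its level, while the test with $h^*$ is consistent.

## 4. Discussion

Boundedness secures the null limit of GSU, and strong positive definiteness secures its consistency. Neither ensures that evidence accumulates across heavy-tailed phenotypes.

Theorem 4 reflects a conflict between two requirements. Keeping the variance finite for $\nu\le q$ forces $\psi$ to flatten, but any curvature in $\psi$ couples outliers in different coordinates. For Cauchy errors and the $\ell_1$ distance, flattening over $\Lambda$ dyadic scales costs variance $L\Lambda$ within coordinates and $L^2/\Lambda$ between them. The two costs balance at $\Lambda=\sqrt L$, which gives the exponent $3/4$.

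The results have several limits. They assume independent Student errors, effects of equal size and a similarity chosen in advance. Theorem 4 gives orders and not constants. It concerns the unweighted distance, and unequal weights are covered only in Theorem 3(c).

The power interpretation of Theorem 4 lets $n\to\infty$ first. At $\nu=q$, its proof uses outliers whose probability is exponentially small in $\Lambda$. We therefore do not claim that these two critical lower bounds govern power when $n$ is polynomial in $L$. Theorem 6 is our result for that regime.

## Appendix

### Appendix A: Proof of Theorem 2

We use two published results.

1. (Gregory, 1977.) Suppose the observations have density $1+n^{-1/2}u_n$ relative to the null law, with $u_n\to u$ in $L^2$. Consider a square-integrable degenerate kernel with eigenvalues $\lambda_k$ and eigenfunctions $\phi_k$. Then $n$ times its U statistic converges in law to $\sum_k\lambda_k\{(Z_k+\langle u,\phi_k\rangle)^2-1\}$, with independent standard normal $Z_k$.
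2. (Carbery and Wright, 2001.) A nonzero quadratic polynomial $T$ in Gaussian variables satisfies $P(|T|\le x\|T\|_2)\le C\sqrt x$, with an absolute constant $C$.

Scale $h$ so that $\|\tilde h\|=1$. Let $\mathcal H$ and $\mathcal F$ be the integral operators of $\tilde h$ and $\tilde f$. Put $s_l(y)=s(y_l)$ and $S=\sqrt n\sum_l\beta_ls_l$.

The first result applies to $U^\circ$ with $u=zS$, because the rescaled density ratios converge boundedly. By (1) and contiguity, $nU$ has the same limit. This limit is $T_0+T_1+\theta\langle S,\mathcal HS\rangle$. Here $T_0$ is the null limit, with mean zero and variance $2\|\tilde f\|^2$. The term $T_1$ has mean zero and variance $4\|\mathcal Fz\|^2\|\mathcal HS\|^2$.

The operator $\mathcal H$ commutes with sign changes. So both $s_l$ and $\mathcal Hs_l$ are odd in coordinate $l$ and even in the others. All cross terms vanish, and Bessel's inequality gives

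$$\langle S,\mathcal HS\rangle=\tau\mu(h),\qquad \|\mathcal HS\|^2=\frac\tau L\sum_l\|\mathcal Hs_l\|^2\le\frac{I\tau}{L}.$$

If $h$ is positive definite, then also $\|\mathcal HS\|^2\le\langle S,\mathcal HS\rangle=\tau/N(h)$.

Under either smallness condition on $\tau$, the limit thus differs from $T_0$ by a variable with second moment $O(c+c^2)$. By the second result, the power is at most $\alpha+O(\sqrt x)+O\{(c+c^2)/x^2\}$ for every $x>0$. Choose $x$ small and then $c$ small.

For the remaining claim, the critical value is at most $(2/\alpha)^{1/2}\|\tilde f\|$. The limit has mean $\theta\tau/N(h)$ and variance $O\{1+\tau/N(h)\}$. Chebyshev's inequality completes the proof. ∎

### Appendix B: Proofs of Theorems 3 and 5

**Facts about one coordinate.** The density $\rho_2=\rho*\rho$ of $\varepsilon_1-\varepsilon_1'$ is even. It decreases on $(0,\infty)$, being a convolution of symmetric unimodal densities. For $x>0$, write $\rho_2(x)=2\int_{y<x/2}\rho(y)\rho(x-y)\,dy$. This formula and its derivatives give

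$$\rho_2(x)\asymp(1+|x|)^{-1-\nu},\qquad |\rho_2^{(i)}(x)|\lesssim(1+|x|)^{-1-\nu-i}\quad(i\le4).\tag{5}$$

Hence $X=|\varepsilon_1-\varepsilon_1'|^q$ has the decreasing density $p(u)=(2/q)u^{1/q-1}\rho_2(u^{1/q})$. Its tail is $P(X>u)\asymp u^{-\gamma}$ for $u\ge1$. By (5), $-up'(u)/p(u)$ is bounded by some positive integer $d$. Therefore

$$\frac1{p(u)}\lesssim(1+u)^{1+\gamma},\qquad \frac{p(u)}{p(u+x)}\le\Big(1+\frac xu\Big)^d,\qquad p*p(u)\le2p(u/2)\lesssim p(u).\tag{6}$$

Let $j(u)=-2\rho_2'(u^{1/q})/c_0$, where $c_0$ makes $j$ a probability density on $(0,\infty)$. By (5), $c_0$ is finite and $j\lesssim p$. Also $j(0)=0$, and $j'$ is integrable.

Since $\int\rho'(x+y)\rho'(y)\,dy=-\rho_2''(x)$, every bounded $\Psi$ satisfies

$$E\{\Psi(X)s(\varepsilon_1)s(\varepsilon_1')\}=c_0\int_0^\infty\Psi(u)j'(u)\,du.\tag{7}$$

**Estimates for $k(x)=e^{-\omega|x|^q}$ with $0<\omega\le1$.** Clearly $m\asymp1$. Equation (7) gives $\sigma=c_0\omega\int e^{-\omega u}j(u)\,du\asymp\omega$.

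The positive definite kernel $\tilde k$ has trace $1-m$, so $\sigma/I\le\|\tilde k\|\le1-m$. Thus

$$\omega\lesssim\sqrt Q\lesssim1-m\lesssim
\begin{cases}\omega^\gamma,&\gamma<1,\\ \omega\log(e/\omega),&\gamma=1,\\ \omega,&\gamma>1.\end{cases}\tag{8}$$

We also have

$$\omega^\gamma\lesssim V\lesssim\omega^{\min(\gamma,3/2)}.\tag{9}$$

The upper bound follows from $m^2V\le E\min(1,\omega X)^2$. For the lower bound, let $\omega$ be small. Then $m\bar k(y)\ge3/4$ for $|y|\le1$, and $m\bar k(y)\le1/2$ for $|y|\ge2\omega^{-1/q}$. The second set has probability of order $\omega^\gamma$. For the remaining values of $\omega$, $V$ is continuous and positive.

**Proof of Theorem 3.** If $L(|x|+|y|)$ is bounded, the binomial theorem gives

$$(1+x)^L-2(1+y)^L+1=L(x-2y)+O\{L^2(x^2+y^2)\}.\tag{10}$$

Together with (3) and the nonnegativity of its coefficients, this shows that

$$N(h)\asymp\frac m\sigma\big(\sqrt{LQ}+LV\big)\qquad\text{if }L(V+Q)\lesssim1.\tag{11}$$

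Part (a) follows from (8), (9) and (11). When $\gamma=1$, we use $\log(e/\omega)\lesssim\sqrt L$. When $\gamma\ge3/2$, we use $L\sqrt\omega\lesssim\sqrt L$.

In part (b), $V\asymp L^{-\gamma}$ and $Q\lesssim V$. The logarithm of the braces in (3) therefore has order $L^{1-\gamma}$, while $m/\sigma\asymp L$.

For part (c), we first show that $\sigma/m\lesssim V$ for all $\omega>0$. For $\omega\le1$, this follows from (9). As $\omega\to\infty$, $k/\int k$ is an approximate identity. Hence $\sigma/m\to-\rho_2''(0)/\rho_2(0)$ and $V\to\operatorname{Var}\rho(\varepsilon_1)/\rho_2(0)^2>0$. Continuity covers the intermediate values. Also $\sigma/m\le I\sqrt Q$ for all $\omega$.

Now attach a subscript $l$ to the quantities for weight $\omega_l$. Then

$$\frac{\|\tilde h\|^2}{\prod_lm_l^2}=\prod_l(1+2V_l+Q_l)-2\prod_l(1+V_l)+1\ge\sum_lQ_l+\sum_{l\ne l'}V_lV_{l'}\gtrsim\Big(\sum_l\frac{\sigma_l}{m_l}\Big)^2 .$$

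The last expression equals $L^2\mu(h)^2/\prod_lm_l^2$. ∎

**Proof of Theorem 5.** For $h^*$ we have $m\asymp1$, $\sigma\asymp L^{-1}$ and $V\asymp Q\asymp L^{-2}$. So (11) gives $N(h^*)\asymp\sqrt L$.

The kernel $h^*$ is the Fourier transform of a probability measure that dominates a positive multiple of the product Cauchy law. If $\iint h^*\,d\vartheta\,d\vartheta=0$ for a finite signed measure $\vartheta$, then $\hat\vartheta=0$ almost everywhere. Hence $\vartheta=0$. ∎

The same argument shows that each $h_\omega$ is strongly positive definite, since its spectral density is positive.

### Appendix C: Lower Bounds in Theorem 4

The case $\gamma>1$ is (2), so assume $\gamma\le1$. Both $\mu(h)$ and $\|\tilde h\|$ are continuous under $L^2$ convergence of $h$. We may therefore assume that $\psi$ is bounded. Put $a=L^{1/\gamma}$.

**Step 1: centering keeps at least half of the non-additive variance.** This step uses the decomposition of Efron and Stein (1981), in the manner of Dembo, Kagan and Shepp (2001), and the tensorization idea of Witsenhausen (1975).

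Let $X_l=|\varepsilon_l-\varepsilon_l'|^q$. Let $H=\psi(X_1+\dots+X_L)=\sum_SH_S$ be the Hoeffding decomposition in the $X_l$. Let $P$ and $P'$ denote conditional expectation given $\varepsilon$ and given $\varepsilon'$. Then $\tilde h=(1-P)(1-P')H$.

Both operators preserve the space of functions of $(\varepsilon_l,\varepsilon_l')_{l\in S}$ that are centered in each pair. The terms $(1-P)(1-P')H_S$ are therefore orthogonal. For $S\neq\emptyset$, symmetry gives

$$\|(1-P)(1-P')H_S\|^2=\|H_S\|^2-2\|PH_S\|^2 .$$

The same identity holds for any centered function of one $X_l$, and its left side is nonnegative. So $P$ has norm at most $2^{-1/2}$ on such functions. Taking tensor products gives $\|PH_S\|^2\le2^{-|S|}\|H_S\|^2$. Consequently

$$LW_1+\tfrac12W_2\le\|\tilde h\|^2\le LW_1+W_2,\tag{12}$$

where

$$W_1=\|(1-P)(1-P')H_{\{1\}}\|^2,\qquad W_2=\sum_{|S|\ge2}\|H_S\|^2 .$$

**Step 2: decomposing the signal by scale.** Let $\Psi(u)=E\psi(u+X_2+\dots+X_L)$. By (7), $\mu(h)=c_0\int\Psi j'$.

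We use a reproducing formula of Calderón type on the half-line. For $x\ge0$, let

$$\kappa(x)=\tfrac16x^3(5-x)e^{-x},\qquad r(x)=(1-x)e^{-x},\qquad v(x)=(5x-2x^2)e^{-x}.$$

Their Laplace transforms at $\lambda$ are

$$\frac{1+5\lambda}{(1+\lambda)^5},\qquad\frac{\lambda}{(1+\lambda)^2},\qquad\frac{1+5\lambda}{(1+\lambda)^3}.$$

Thus $\int\kappa=1$ and $\int r=0$. Write $\kappa_t(x)=t^{-1}\kappa(x/t)$, and define $r_t$ and $v_t$ in the same way. Comparing transforms gives

$$\kappa_t'=t^{-1}r_t*v_t,\qquad \partial_t\kappa_t'=-20\,t^{-2}\,r_t*r_t*r_t,\tag{13}$$

where $\kappa_t'$ is the derivative in $x$. Define

$$w(t)=\int\Psi\,(\kappa_t'*j),\qquad w_0(t)=\int\Psi\,\kappa_t' .$$

As $t\to0$, $\kappa_t'*j=\kappa_t*j'\to j'$ in $L^1$, so $w(t)\to\mu(h)/c_0$. As $t\to\infty$, $w_0(t)\to0$.

**Step 3: scales below $a$.** Split $\{2,\dots,L\}$ into three blocks of nearly equal size. In one block, let $M$ be the largest $X_l$.

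For $u\ge1$, $P(M\le u)\le\exp\{-c(a/u)^\gamma\}$. For $u\le1$, we have $P(X\le u)\le\min\{P(X\le1),C\sqrt u\}$, which gives $P(M\le u)\lesssim e^{-cL}u^{d+1}$. Integrating these bounds shows that $EM^{-i}\lesssim a^{-i}$ for $1\le i\le d$.

Add $x\ge0$ to the largest coordinate of the block. Apart from ties, this map is injective and preserves Lebesgue measure. Let $\ell_x$ be the likelihood ratio of the new law of the block to the old one. By (6),

$$E(\ell_x-1)^2=E\frac{p(M)}{p(M+x)}-1\lesssim\frac xa+\Big(\frac xa\Big)^d .$$

The variable $R=\int r_t(x)\ell_x\,dx=\int r_t(x)(\ell_x-1)\,dx$ is centered. By Minkowski's inequality, $\|R\|\lesssim(t/a)^{1/2}$ for $t\le a$. Weighting by $R$ convolves the law of the block sum with $r_t$.

Let $R_1,R_2,R_3$ be these variables for the three blocks. Then (13) gives

$$w'(t)=-20\,t^{-2}\,E\Big\{H\,R_1R_2R_3\,\frac{j(X_1)}{p(X_1)}\Big\}.$$

The factor multiplying $H$ is orthogonal to all functions of a single $X_l$, and $j/p$ is bounded. So $|w'(t)|\lesssim t^{-2}(t/a)^{3/2}\sqrt{W_2}$. Integrating over $(0,a)$ gives

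$$|\mu(h)/c_0-w(a)|\lesssim\sqrt{W_2}/a.\tag{14}$$

**Step 4: a bound from pairs of coordinates.** For a function $F$ on the half-line, put $\|F\|_*^2=\int F^2/p$. On the quadrant, put $\|F\|_*^2=\iint F^2/(p\otimes p)$.

The Cauchy–Schwarz inequality gives $(|F|*p)^2\le\{(F^2/p)*p\}(p*p)$. By (6), convolution with $p$ in one variable is therefore bounded in these norms. So is convolution with $j$, because $j\lesssim p$.

Suppose $F(x_1,x_2)$ integrates to zero in each variable. Let $F^\sharp$ be its convolution with $p$ in $x_2$. Then $F^\sharp/(p\otimes p)$ is centered in each variable, and

$$\iint\Psi(x_1+x_2)F(x_1,x_2)\,dx_1dx_2=E\Big\{H_{\{1,2\}}\frac{F^\sharp(X_1,X_2)}{p(X_1)p(X_2)}\Big\}.$$

Since $\binom L2\|H_{\{1,2\}}\|^2\le W_2$, we obtain

$$\Big|\iint\Psi(x_1+x_2)F(x_1,x_2)\,dx_1dx_2\Big|\lesssim\frac{\sqrt{W_2}}{L}\,\|F\|_* .\tag{15}$$

Apply this to $F=r_a\otimes(v_a*j-v_a)$. By (6), $\|F\|_*\lesssim a^\gamma=L$. The first identity in (13) then gives $|w(a)-w_0(a)|\lesssim\sqrt{W_2}/a$. With (14),

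$$|\mu(h)|\lesssim|w_0(a)|+\sqrt{W_2}/a.\tag{16}$$

Next let $F_t=r_t\otimes(r_t*r_t)$. By (13),

$$w_0'(t)=-20\,t^{-2}\iint\Psi(x_1+x_2)F_t,\qquad |F_t|\lesssim t^{-2}e^{-(x_1+x_2)/(2t)}.\tag{17}$$

For $t\ge1$, we have $\|F_t\|_*\lesssim t^\gamma$. Hence $|w_0'(t)|\lesssim t^{\gamma-2}\sqrt{W_2}/L$.

If $\gamma<1$, integration over $(a,\infty)$ gives $|w_0(a)|\lesssim\sqrt{W_2}/a$. Then (12) and (16) give $N(h)\gtrsim a=L^{q/\nu}$.

**Step 5: the critical case $\gamma=1$.** Now $a=L$. Let $\Lambda=\lceil L^{1/(q+1)}\rceil$, $t_0=ae^\Lambda$ and $t_1=ae^{2\Lambda}$. Let $\zeta$ equal 1 on $[a,t_0]$ and decrease linearly in $\log t$ to 0 at $t_1$. Integration by parts gives

$$w_0(a)=-\int_a^{t_1}w_0'(t)\zeta(t)\,dt+\frac1\Lambda\int_{t_0}^{t_1}w_0(t)\frac{dt}t=:J_1+J_2 .$$

We use the following bound for $x\ge0$ and $i\in\{1,3\}$:

$$\int_a^{t_1}t^{-1-i}e^{-x/(2t)}\,dt\lesssim A^{-i}e^{-A/(4t_1)},\qquad A=a+x.\tag{18}$$

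It holds because $e^{-x/(2t)}\lesssim e^{-A/(4t_1)}e^{-A/(4t)}$ on the range of integration.

*The term $J_1$.* Apply (15) to $F=20\int_a^{t_1}t^{-2}\zeta(t)F_t\,dt$. With $A=a+x_1+x_2$, (17) and (18) give $|F|\lesssim A^{-3}e^{-A/(4t_1)}$. Also $1/(p\otimes p)\lesssim A^4$. Hence

$$\|F\|_*^2\lesssim\int_a^\infty e^{-A/(2t_1)}\frac{dA}A\lesssim\Lambda,\qquad |J_1|\lesssim\frac{\sqrt{\Lambda W_2}}{L}.\tag{19}$$

*The term $J_2$.* Let $B_t(x)=\frac12\operatorname{sign}(x)\kappa_t(|x|^q)$. For a smooth, rapidly decreasing probability density $b_t$, define

$$\Theta_t(y,y')=B_t'(y-y')b_t(y')-B_t(y-y')b_t'(y').$$

Its integral in $y$ vanishes because $\int B_t'=\int B_t=0$. Its integral in $y'$ vanishes because $\Theta_t=-\partial_{y'}\{B_t(y-y')b_t(y')\}$. Substituting $x=y-y'$ gives

$$\iint\Psi(|y-y'|^q)\,\Theta_t\,dy\,dy'=\int\Psi(|x|^q)B_t'(x)\,dx=w_0(t).$$

Put $\Theta=\Lambda^{-1}\int_{t_0}^{t_1}\Theta_t\,dt/t$. Both marginals of $\Theta$ vanish, so $\Psi(|y-y'|^q)$ can be replaced by its centered form. This yields

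$$|J_2|^2\le W_1\mathcal E,\qquad \mathcal E=\iint\frac{\Theta(y,y')^2}{\rho(y)\rho(y')}\,dy\,dy' .$$

We now choose $b_t$ so that $\mathcal E\lesssim\Lambda^{-q}$.

For $q=\nu=1$, let $b_t$ be the $N(0,t^2)$ density. Then $|\Theta_t|\lesssim t^{-3}e^{-(|x|+|y'|)/(2t)}$. With $A=a+|x|+|y'|$, (18) gives $|\Theta|\lesssim\Lambda^{-1}A^{-3}e^{-A/(4t_1)}$. Since $1/\{\rho(y)\rho(y')\}\lesssim A^4$, the integral in (19) gives $\mathcal E\lesssim\Lambda^{-1}$.

For $q=\nu=2$, take $b_t(y')\propto(1+y'^2)^{-1/2}e^{-y'^2/t}$. Its normalizing integral is at least of order $\log t\ge\Lambda$. Therefore

$$t^{-1/2}b_t(y')+|b_t'(y')|\lesssim\Lambda^{-1}(1+|y'|)^{-2}e^{-y'^2/(2t)}.$$

Also $|B_t(x)|+t^{1/2}|B_t'(x)|\lesssim t^{-1}e^{-x^2/(2t)}$. With $A=a+x^2+y'^2$, (18) gives

$$|\Theta|\lesssim\Lambda^{-2}(1+|y'|)^{-2}A^{-1}e^{-A/(4t_1)}.$$

Here $1/\{\rho(y)\rho(y')\}\lesssim A^{3/2}(1+|y'|)^3$ and $A^{-1/2}\lesssim(1+|x|)^{-1}$. Thus

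$$\mathcal E\lesssim\Lambda^{-4}\iint\frac{e^{-(x^2+y'^2)/(2t_1)}}{(1+|x|)(1+|y'|)}\,dx\,dy'\lesssim\frac{(\log t_1)^2}{\Lambda^4}\lesssim\Lambda^{-2}.$$

Combining these bounds with (12), (16) and (19) gives

$$\frac{|\mu(h)|}{\|\tilde h\|}\lesssim\frac{\sqrt\Lambda}{L}+\frac1{\sqrt{L\Lambda^q}}\asymp L^{-1+1/(2q+2)}.$$

The right side is $L^{-3/4}$ for $q=1$ and $L^{-5/6}$ for $q=2$. ∎

### Appendix D: Upper Bounds in Theorem 4

For $\gamma<1$, apply Theorem 3(a) with $\omega=L^{-1/\gamma}$. For $\gamma>1$, apply it with $\omega=\min\{L^{-1},L^{-1/(2\gamma-2)}\}$.

For $\gamma=1$, take $\psi$ from (4). We bound the signal and the two terms in (12).

*The signal.* By (8), $m^{L-1}\asymp1$ for each weight $\omega_i$. Since $\sigma\asymp\omega_i$ and $\mu$ is linear in $h$, we get $\mu(h)\asymp\Lambda$.

*The term $W_1$.* Let $k_i(x)=e^{-\omega_i|x|^q}$. Then $\sqrt{W_1}\le\sum_i\|\tilde k_i\|/\omega_i$. Note that $\log(e/\omega_i)\lesssim\Lambda$.

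For $q=2$, (8) gives $\|\tilde k_i\|\lesssim\omega_i\Lambda$. For $q=1$, we use

$$|k_i(y-y')-k_i(y)-k_i(y')+1|\le2\min\{1,\omega_i|y|,\omega_i|y'|\}.$$

The kernel inside the absolute value has centered form $\tilde k_i$, and centering is a contraction. Since $P(\min\{|\varepsilon_1|,|\varepsilon_1'|\}>u)\lesssim u^{-2}$, we get $\|\tilde k_i\|\lesssim\omega_i\sqrt\Lambda$. In both cases, $W_1\lesssim\Lambda^{2+q}$.

*The term $W_2$.* Let $Z=X_3+\dots+X_L$ and

$$\Gamma=\psi(X_1+X_2+Z)-\psi(X_1+Z)-\psi(X_2+Z)+\psi(Z).$$

The variables $\Gamma$ and $H$ have the same Hoeffding components for all $S\supseteq\{1,2\}$. Hence $W_2\le L^2E\Gamma^2$. Moreover,

$$0\le\Gamma\le\sum_i\omega_i^{-1}\min(1,\omega_iX_1)\min(1,\omega_iX_2).$$

For $\omega'\le\omega$, splitting the expectation at $1/\omega$ and $1/\omega'$ gives

$$E\{\min(1,\omega X)\min(1,\omega'X)\}\lesssim\omega'\{1+\log(\omega/\omega')\}.$$

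Therefore $E\Gamma^2\lesssim\sum_{i,i'}2^{-|i-i'|}(1+|i-i'|)^2\lesssim\Lambda$.

By (12), $N(h)^2\lesssim L\Lambda^q+L^2/\Lambda\asymp L^{2-1/(q+1)}$. ∎

### Appendix E: Proof of Theorem 6

In both parts, $h$ is a product similarity with $m\asymp1$, $\sigma\asymp L^{-1}$ and $L(V+Q)\lesssim1$. So $\mu=\mu(h)\asymp m^L/L$ and $(Ek^2)^L\asymp m^{2L}$. Also $\beta_0\to0$; in part (a) this follows from $\beta_0^2\lesssim L^{1-\gamma}/n$.

**Step 1: the effect of the signal.** Let $U_0$ be the statistic computed from the same $G_i$ and $\varepsilon_i$ with $\beta=0$.

In all cases, $0\le1-k(x)\le(1+|x|)^2/L$. Write $\varepsilon_*=\varepsilon_1-\varepsilon_1'$ for a difference in one coordinate. For $|\Delta|\le1$, Taylor expansion of $\rho_2$, evenness and (5) give

$$Ek(\varepsilon_*+\Delta)=m-\tfrac12\sigma\Delta^2+O(\Delta^4/L),\qquad Ek(\varepsilon_*+\Delta)^2=Ek(\varepsilon_*)^2+O(\Delta^2/L).$$

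In addition,

$$E\{k(\varepsilon_*+\Delta)-k(\varepsilon_*)\}^2\lesssim\Delta^2L^{-2}\log L .$$

For the Laplacian similarity and for $h^*$, this holds because $k$ has Lipschitz constant $1/L$. For the Gaussian similarity, it follows from $|k'(x)|=2L^{-1}|x|e^{-x^2/L}$, (5) and $\nu\ge2$.

Let $z_i=z(G_i)$, and let $D_{ij}$ be the change in $h(Y_i,Y_j)$ caused by the signal. Condition on all genotypes and take $\Delta=\beta_0(z_i-z_j)$. Multiplying over coordinates, and using (10) for the second moment, we obtain

$$E(D_{ij}\mid G)=-\tfrac12\mu\|\beta\|^2(z_i-z_j)^2+O(m^L\beta_0^4),$$

$$E(D_{ij}^2\mid G)\lesssim m^{2L}\big(\beta_0^2L^{-1}\log L+\beta_0^4\big).$$

The weights have zero row sums, and $n^{-2}\sum_{i\ne j}\hat K_{ij}z_iz_j\to\theta$ in probability. So $nU-nU_0$ has conditional mean $\mu\tau\{\theta+o_P(1)\}$.

Terms with disjoint pairs of subjects are conditionally independent. The conditional variance is therefore at most a constant times $n\max_{i\ne j} E(D_{ij}^2\mid G)\lesssim\mu^2(\tau\log L+\tau^2/n)$. Hence

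$$nU=nU_0+\mu\big\{\theta\tau+o_P(\tau)+O_P(\sqrt{\tau\log L})\big\}.\tag{20}$$

If the weights are permuted by a uniform random permutation $\pi$, then $n^{-2}\sum_{i\ne j}\hat K_{\pi(i)\pi(j)}z_iz_j\to0$ in probability. So (20) also holds for the permuted statistics, with $\theta$ replaced by 0.

**Step 2: part (b).** By (1) and Theorem 5, $nU_0$ and its permuted version have second moment $O(\mu^2L)$. By (20), $nU/(\mu\tau)\to\theta>0$ in probability. Both critical values are $o_P(\mu\tau)$, so the power tends to 1.

**Step 3: the rank-one approximation in part (a).** We have $\Phi(y)=\prod_l\bar k(y_l)$. The one-coordinate kernel

$$k^\circ=k/m-\bar k\otimes\bar k=\tilde k/m-(\bar k-1)\otimes(\bar k-1)$$

is centered in each argument. By (8) and (9),

$$\|k^\circ\|\le\sqrt Q+V\lesssim L^{-1}\log L,\qquad |\langle k^\circ,\bar k\otimes\bar k\rangle|\le V\|k^\circ\|.$$

Put $y=\langle k^\circ,\bar k\otimes\bar k\rangle/(1+V)^2$ and $x=2y+\|k^\circ\|^2/(1+V)^2$. Then

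$$\|h/m^L-\Phi\otimes\Phi\|^2=(1+V)^{2L}\{(1+x)^L-2(1+y)^L+1\}\lesssim L^{-1}\log^2L .$$

Let $\xi=\Phi(\varepsilon)-1$. Then $E\xi^2=(1+V)^L-1\asymp L^{1-\gamma}$. Since $\gamma<3/2$ and centering is a contraction,

$$\|\tilde h/m^L-\xi\otimes\xi\|=o(E\xi^2).\tag{21}$$

**Step 4: the limit law.** The function $\bar k$ is bounded and has mean 1, so $E\bar k^i=1+O(V)$ for $i\le4$. Hence $E\Phi^i=1+O(LV)$, and $E\xi^4\lesssim LV$. Therefore

$$E\xi^4/(E\xi^2)^2\lesssim L^{\gamma-1}=o(n).$$

Let $\xi_i^*$ be the standardized value of $\xi$ for subject $i$. By (1) and (21),

$$\frac{nU_0}{\|\tilde h\|}=\sum_t\eta_t\Big[\Big\{\frac1{\sqrt n}\sum_i\varphi_t(G_i)\xi_i^*\Big\}^2-\frac1n\sum_i\varphi_t(G_i)^2\xi_i^{*2}\Big]+o_P(1).$$

The sum over $t$ is finite. By the fourth-moment bound, Lyapunov's theorem and Chebyshev's inequality, its limit is $\sum_t\eta_t(\chi_t^2-1)$. Dividing (20) by $\|\tilde h\|=\mu N(h)$ gives the stated limit. It also follows that the exact null quantile converges.

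Finally, take two independent uniform permutations $\pi$ and $\pi'$. The empirical covariances of $\varphi_t(G_{\pi(i)})$ and $\varphi_{t'}(G_{\pi'(i)})$ tend to zero in probability. Apply the same central limit argument conditionally on the genotypes and permutations. With the permuted form of (20), it shows that the two permuted statistics converge jointly to independent copies of the null limit.

By Hoeffding's criterion (Lehmann and Romano, 2005, Theorem 15.2.3), this joint convergence implies that the permutation distribution function converges in probability to that of the null limit. The latter is continuous and strictly increasing on its support, so the permutation quantile converges as well. ∎
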